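\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{examples}[theorem]{Examples}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Surely optimal martingales in stochastic control:\\ zero variance and H\"ormander's bracket condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schoenmakers, Huang and Zhang showed that a dual estimator for a Bermudan option equals the price whenever its variance is zero. We study which control problems share this property. For finite decision trees with finitely valued noise we give a necessary and sufficient condition. When all decisions see the same nondegenerate market, it singles out stopping problems and stopping games.

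Our main result concerns diffusions with bounded regular coefficients, a drift affine in a control from a compact convex set, and a reward strongly concave in the control. The dual martingales are Wiener integrals of smooth functions of time and state. If the control vector fields are spanned, with bounded Lipschitz coefficients, by the noise fields and their Lie brackets, then a power of the standard deviation of the estimator bounds both the duality gap and the loss of a feedback read off from the martingale. When no brackets are needed the power is one, and this is sharp. Neither ellipticity nor concavity in the state is assumed. For constant control and nonzero noise fields the bracket condition is necessary. Without it, zero variance still implies optimality at almost every initial state.
\\[0.2cm]\emph{Keywords:} stochastic control, duality, surely optimal martingales, variance minimization, H\"ormander condition.
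\\[0.2cm]\emph{MSC:} 93E20, 60G40, 60H07, 65C05
\end{abstract}

\section{Introduction}

The dual method of Rogers (2002) and Haugh and Kogan (2004) bounds the price of a Bermudan option by the mean of a pathwise maximum $\vartheta$, in which a martingale is subtracted from the cash-flow. For the Doob martingale of the Snell envelope, $\vartheta$ equals the price almost surely. Schoenmakers, Huang and Zhang (2011) call martingales with this property surely optimal. Their Theorem~10 is a converse, which we call the \emph{zero variance principle}:
\begin{equation}\label{ZV}
\Var\vartheta=0\quad\Longrightarrow\quad \vartheta=Y^*\ \text{ a.s.},
\end{equation}
where $Y^*$ is the true value. Their Theorem~12 is a qualitative stability result under uniform integrability. The point of \eqref{ZV} is that its hypothesis involves one simulated random variable and no knowledge of the solution. Sure optimality has since guided the design of dual algorithms; see Belomestny (2013), Belomestny and Schoenmakers (2021), and Ye and Wong (2025).

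Duality itself extends far beyond stopping. We refer to Rogers (2007) and Brown, Smith and Sun (2010) for discrete time control, to Davis and Burstein (1992) and Diehl, Friz and Gassiat (2017) for diffusions, and to Haugh and Wang (2014) for games. Multiple stopping is treated by Schoenmakers (2012) and Laeven et al.\ (2020), and switching by Ye and Wong (2026). It is well known that the martingale of the value function again gives zero variance. The converse is another matter. A controller who sees the future might use it to secure the same reward on every path, a reward that no admissible policy can earn. Variance losses for control have been justified when no pathwise optimization takes place (N\"usken and Richter, 2021). We know of no result that decides \eqref{ZV}, or bounds the duality gap by the variance, for the pathwise optimum of a controlled diffusion.

We proceed as follows. In Section~\ref{sec:tree} we characterize the finite decision problems in which \eqref{ZV} holds for all payoffs and martingales (Theorem~\ref{thm:tree}). The principle already fails for two exercise rights. For switching and multiple stopping we recover it for Markov martingales, under a positivity condition on the market and in the absence of ties (Theorem~\ref{thm:switch}).

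Section~\ref{sec:diff} introduces diffusions with a controlled drift and a reward strongly concave in the control. As in the algorithm of Schoenmakers, Huang and Zhang, the martingales are integrals $\int\varphi(t,X_t)\,dW_t$, and $\varphi$ need not come from an approximate value function. Section~\ref{sec:stab} contains our main result, Theorem~\ref{thm:main}. If the control directions are generated by the noise fields and their brackets, then
\[
E\vartheta-C\,(\sd\vartheta)^{\gamma}\ \le\ Y^*\ \le\ E\vartheta ,\qquad \sd\vartheta:=(\Var\vartheta)^{1/2},
\]
and an explicit feedback earns at least the left-hand side. If the noise fields themselves span the control directions, then $\gamma=1$. In Section~\ref{sec:fail} we show that \eqref{ZV} can fail when the control moves a quantity that the noise leaves fixed (Theorem~\ref{thm:fail}). For a given martingale, however, it fails only on a null set of initial states (Theorem~\ref{thm:ae}). Estimates for stochastic flows are collected in an Appendix.

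The main step is a reverse Poincar\'e inequality: a small variance forces the costate of the clairvoyant controller to be nearly a known function of the current state, in the directions of the noise. We prove it by rotating the Brownian motion and applying the maximal theorem of Stein (1970). Perturbing the noise to bound fluctuations from below is a familiar idea; see Chatterjee (2019). The passage to brackets follows the pathwise form of the lemma of Norris (1986) due to Hairer and Pillai (2013).

\section{Duality for finite decision problems}\label{sec:tree}

Consider a finite rooted tree in which each inner node belongs to a maximizer or to a minimizer. On arrival at a node $n$ other than the root, a finitely valued random variable $\xi_n$ is revealed. It may be constant. Let $h_n$ be the vector of variables revealed on the way to $n$. A leaf $l$ pays a function $Z_l$ of $h_l$. A martingale is a family of functions $M_n$ of $h_n$, zero at the root, with $E[M_c\,|\,h_n]=M_n$ for every child $c$ of $n$. The value and the dual estimator are given by
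\begin{align*}
Y^*_l&=Z_l, & Y^*_n&=\max_c E[Y^*_c\,|\,h_n],\\
\vartheta_l&=Z_l-M_l, & \vartheta_n&=\max_c\vartheta_c ,
\end{align*}
with $\min$ at the nodes of the minimizer. At the root we write $Y^*$ and $\vartheta$. The value depends only on the laws along single branches. The estimator depends on the joint law of all the $\xi_n$, which we call the simulator.

\begin{definition}
A scenario $z=(z_n)$ is \textbf{admissible} if its restriction $z|_l$ to the branch of each leaf $l$ satisfies $P(h_l=z|_l)>0$. The simulator is \textbf{free} if every admissible scenario has positive probability.
\end{definition}

\begin{theorem}\label{thm:tree}
The following are equivalent.
\begin{enumerate}
\item[(a)] The simulator is free.
\item[(b)] For every assignment of nodes to players, every payoff and every martingale, $\operatorname{ess\,inf}\vartheta\le Y^*\le\operatorname{ess\,sup}\vartheta$.
\item[(c)] When all nodes belong to the maximizer, \eqref{ZV} holds for every payoff and every martingale.
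\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). Since $Y^*_n-M_n$ solves the value recursion for the payoff $Z-M$, we may take $M=0$. Construct an admissible scenario from the root downwards. Given $z|_n$, choose for each child $c$ a value $z_c$ of positive conditional probability with
\[
Y^*_c(z|_c)\le E[Y^*_c\,|\,h_n=z|_n].
\]
Induction from the leaves gives $\vartheta_n(z)\le Y^*_n(z|_n)$. As $z$ has positive probability, $\operatorname{ess\,inf}\vartheta\le Y^*$. The other inequality is symmetric. Hence (b) holds, and (b) clearly implies (c).

Now let $z$ be admissible with probability zero. Take $M=0$ and $Z_l=1_{\{h_l\ne z|_l\}}$, with only a maximizer. Then $\vartheta=1$ a.s. Induction from the leaves gives $Y_n^*(z|_n)<1$ for every $n$, so (c) fails.
\end{proof}

\begin{remark}
In option pricing all branches see one market $X$. Then $\xi_n=X_t$ at each node reached by continuing from date $t-1$ to date $t$, and the other $\xi_n$ are constant. Suppose that $X_t$ always has at least two possible values given its past. Two nodes carrying the same $X_t$ can be given different values in an admissible scenario. So the simulator is free exactly when there is at most one continuing node per date, that is, for stopping problems and stopping games.
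\end{remark}

\begin{example}
Take two exercise rights, dates $0,1,2$, and cash-flow zero, so that $Y^*=0$. The dual estimator of Schoenmakers (2012) uses one martingale for each number of remaining rights:
\[
\vartheta=\max_{0\le i<j\le2}\bigl(-M^{(2)}_i-M^{(1)}_j+M^{(1)}_i\bigr).
\]
Let $\xi$ be a fair sign revealed at date $1$. For $M^{(2)}=(0,\xi,\xi)=-M^{(1)}$ we get $\vartheta=|\xi|=1$.
\end{example}

In this example the two decisions at date $0$ are tied. For Markov martingales in a nondegenerate market, ties are the only obstruction. Let $X_0,\dots,X_T$ be a Markov chain on a Borel space. A contract has finitely many modes and starts in a given one. At date $t<T$ the holder moves from mode $i$ to a mode $j$ in a nonempty set $A_t(i)$ and receives $r_t(X_t,i,j)$. At $T$ she receives $r_T(X_T,i)$. The dual martingale charges for this move
\[
v_{t+1}(X_{t+1},j)-E[v_{t+1}(X_{t+1},j)\,|\,X_t],
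\]
for arbitrary functions $v_t$. All these variables are assumed integrable. Put
\[
Q_t(x,i,j)=r_t(x,i,j)+E[v_{t+1}(X_{t+1},j)\,|\,X_t=x].
\]

\begin{theorem}\label{thm:switch}
Suppose that the law of $(X_0,\dots,X_T)$ is equivalent to the product of its marginals. Suppose also that $Q_t(X_t,i,j)-Q_t(X_t,i,j')$ has no atoms whenever $j\ne j'$ belong to $A_t(i)$. If $\vartheta$ is a function of $X_0$, then it equals the value given $X_0$.
\end{theorem}

\begin{proof}
Let $(I_t)$ be the lexicographically first pathwise optimal sequence of modes. We show by induction that $I_{t+1}$ is a.s.\ a function of $X_0,\dots,X_t$. This statement involves only null sets, so we may take the $X_t$ independent.

Replace $X_{>t}$ by an independent copy $X'_{>t}$. This changes neither $\vartheta$ nor, by induction, $I_0,\dots,I_t$. Apart from terms common to both copies, $\vartheta$ equals $Q_t(X_t,I_t,I_{t+1})+R_{I_{t+1}}(X_{>t})$. Here $R_j$ is the best total of the remaining terms from mode $j$, and it does not involve $X_t$. If the copies choose different modes at $t$, then for some $i$ and $j\neq j'$,
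\[
Q_t(X_t,i,j)-Q_t(X_t,i,j')=R_{j'}(X'_{>t})-R_j(X_{>t}).
\]
The two sides are independent and the left one has no atoms, so this has probability zero. The induction is complete. Thus an adapted policy attains $\vartheta$ on almost every path. Conditioning on $X_0$ and using weak duality gives the claim.
\end{proof}

\section{Controlled diffusions and their dual}\label{sec:diff}

Let $W$ be an $m$-dimensional Brownian motion on $[0,T]$ with its augmented filtration $(\mathcal F_t)$, and let $U\subset\R^k$ be compact and convex. Consider
\begin{gather*}
dX_t=\bigl(\beta(X_t)+B(X_t)u_t\bigr)\,dt+\sum_{i=1}^m\sigma_i(X_t)\,dW^i_t,\qquad X_0=x_0\in\R^d,\\
Y^*=\sup_uE\Bigl[\int_0^Tr(X_t,u_t)\,dt+g(X_T)\Bigr],
\end{gather*}
where $u$ runs over the progressively measurable $U$-valued processes. The dual martingale is $\int_0^t\varphi(X_s)\cdot dW_s$. All coefficients, including $\varphi$, may depend on $t$, and we suppress this argument. We assume throughout:
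\begin{itemize}
\item[(A)] The $\sigma_i$ and $\varphi$ are smooth in $(t,x)$ and bounded together with each derivative. The functions $\beta,B,r,g$ and their first two derivatives in $(x,u)$ are bounded and continuous. For some $\lambda>0$ we have $\nabla_u^2r\le-\lambda\,\mathrm{Id}$.
\end{itemize}
Constants $C$ depend only on $T$, $U$, $\lambda$, the dimensions, finitely many of the bounds in (A), and the data of Definition~\ref{def:H} below. The letter $K$ denotes a random variable $\ge1$ which \emph{does not depend on the control}, and whose moment of each order is bounded by such a constant. Both may change from line to line.

We adjoin the penalized reward as a coordinate. The process $S=(X,z)$ starts at $(x_0,0)$ and solves
\begin{equation}\label{S}
dS=f(S,u)\,dt+\sum_iV_i(S)\,dW^i,\qquad f=(\beta+Bu,\ r),\quad V_i=(\sigma_i,\ -\varphi_i).
\end{equation}
Put $G(u)=z_T+g(X_T)$. For words $I$ in the letters $1,\dots,m$ define
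\[
V_{iI}=[V_i,V_I]=(\nabla V_I)V_i-(\nabla V_i)V_I .
\]
Then $V_I=(\sigma_I,-\varphi_I)$, where $\sigma_I$ is the corresponding bracket of the $\sigma_i$ and
\[
\varphi_{iI}=\sigma_i\cdot\nabla\varphi_I-\sigma_I\cdot\nabla\varphi_i .
\]
Let $\cU$ be the set of measurable maps $[0,T]\to U$, with the $L^2$ norm $\|\cdot\|$. Let $W'$ be an independent copy of $W$, and put $W^\alpha=W\cos\alpha+W'\sin\alpha$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:flow}
Outside one null set, the solution of \eqref{S} can be defined simultaneously for all $u\in\cU$, all initial states $x$ with $|x-x_0|\le1$, and all driving motions $W^\alpha$ with $|\alpha|\le1$. Inserting a progressively measurable control gives the It\^o solution. The paths of $S$ are equicontinuous in $t$, and the following hold, with $\alpha=0$ in (ii)--(iv).
\begin{enumerate}
\item[(i)] $G$ and its first two derivatives in $(x,\alpha)$ are bounded by $K$.
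\item[(ii)] Let $J_t=\partial S_t/\partial S_0$. The costate $P_t=(\nabla g(X_T),1)J_TJ_t^{-1}$ has the form $(p_t,1)$ and is bounded by $K$. For $u,u+w\in\cU$,
\begin{equation}\label{taylor}
\Bigl|G(u+w)-G(u)-\int_0^T\bigl(\nabla_ur(X_t,u_t)+B(X_t)^\top p_t\bigr)\cdot w_t\,dt\Bigr|\le K\|w\|^2 .
\end{equation}
\item[(iii)] If $|u_t-\tilde u_t|\le C|X_t^u-X_t^{\tilde u}|+|w_t|$ for all $t$, then $\sup_t|X^u_t-X^{\tilde u}_t|\le K\|w\|$.
\item[(iv)] For each word $I$, the process $q^I_t=P_tV_I(S_t)=p_t\cdot\sigma_I(X_t)-\varphi_I(X_t)$ satisfies
\[
\Bigl|q^I_t-q^I_s-\sum_iq_s^{iI}(W^i_t-W^i_s)\Bigr|\le K|t-s|^{2/3},\qquad s,t\in[0,T].
\]
\end{enumerate}
The same null set and the same $K$ serve for every horizon $\tau\le T$ in place of $T$.
\end{lemma}

The dual estimator is
\[
\vartheta=\sup_{u\in\cU}G(u)=\sup_{u\in\cU_0}G(u),
\]
where $\cU_0$ is a fixed countable dense subset of $\cU$. For a progressively measurable control, $EG(u)$ is its expected reward. Hence $Y^*\le E\vartheta$.

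\begin{remark}
Some restriction on the martingales is unavoidable. With arbitrary adapted integrands we could add $E[\vartheta\,|\,\mathcal F_t]-E\vartheta$ to any penalty. This would remove all variance and leave the upper bound unchanged.
\end{remark}

\section{Stability of surely optimal martingales}\label{sec:stab}

\begin{definition}\label{def:H}
The \textbf{bracket condition} $(H_n)$ holds if
\[
B=\sum_{1\le|I|\le n}\sigma_I\Lambda_I
\]
for row vectors $\Lambda_I(t,x)\in\R^k$ that are bounded, continuous, and uniformly Lipschitz in $x$.
\end{definition}

Thus $(H_1)$ says that the control acts through the noise channels. It holds for every uniformly elliptic diffusion. For the fields $\sigma_1=(1,0,0)$ and $\sigma_2=(0,\cos x_1,\sin x_1)$, condition $(H_2)$ holds for every $B$.

Under $(H_n)$ the martingale determines a feedback:
\begin{equation}\label{feedback}
H(x,u)=r(x,u)+\sum_{|I|\le n}\varphi_I(x)\Lambda_I(x)u,\qquad b(x)=\operatorname*{arg\,max}_{u\in U}H(x,u).
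\end{equation}
By strong concavity $b$ is Lipschitz in $x$. So it defines an admissible control $u^\circ_t=b(X^\circ_t)$, whose expected reward we denote by $Y^\circ$. Of course $Y^\circ\le Y^*\le E\vartheta$.

\begin{theorem}\label{thm:main}
Assume (A) and $(H_n)$. Then
\[
E\vartheta-Y^\circ\le C\,(\sd\vartheta)^{\gamma},
\]
where $\gamma=1$ if $n=1$, and $\gamma=\frac25\,8^{1-n}$ if $n\ge2$. In particular, if $\Var\vartheta=0$, then $\vartheta=Y^*$ a.s.\ and the feedback \eqref{feedback} is optimal.
\end{theorem}

\begin{proof}
For $u\in\cU_0$ let $\varepsilon=\vartheta-G(u)\ge0$. All estimates below hold almost surely, for all $u\in\cU_0$ at once.

i) \emph{The noise directions.} Put $c=E\vartheta$ and
\[
D=\sup_{\alpha\in[0,1]\cap\mathbb Q}E\bigl[\,|\vartheta(W^\alpha)-c|\ \big|\ W\bigr].
\]
These conditional expectations are values of the Ornstein--Uhlenbeck semigroup applied to $|\vartheta-c|$. For a symmetric Markov semigroup $(T_s)$, the map $F\mapsto\sup_s|T_sF|$ is bounded on $L^2$ by a universal constant (Stein, 1970, Chapter~III). Therefore
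\begin{equation}\label{stein}
ED^2\le C\Var\vartheta .
\end{equation}
By Lemma~\ref{lem:flow}(i) we also have $D+\varepsilon\le K$.

Write $G(u,\alpha)$ for the payoff driven by $W^\alpha$. The derivative $\eta=\partial_\alpha S|_{\alpha=0}$ starts at zero and solves
\[
d\eta=(\nabla f)\eta\,dt+\sum_i(\nabla V_i)\eta\,dW^i+\sum_iV_i\,dW'^i .
\]
As $W$ and $W'$ are independent, variation of constants gives
\[
\eta_t=J_t\sum_i\int_0^tJ_s^{-1}V_i(S_s)\,dW'^i_s .
\]
Hence, given $W$, the variable $\Gamma=\partial_\alpha G(u,0)$ is the Wiener integral of $q=(q^1,\dots,q^m)$ with respect to $W'$. It is centred Gaussian with variance $\|q\|^2$. For rational $\alpha\in(0,1]$,
\[
\vartheta(W^\alpha)\ge G(u,\alpha)\ge\vartheta-\varepsilon+\alpha\Gamma-K\alpha^2,
\]
and consequently
\[
\alpha\Gamma^+\le|\vartheta(W^\alpha)-c|+|\vartheta-c|+\varepsilon+K\alpha^2 .
\]
Integrate over $W'$. With $A=2D+\varepsilon$ and $\bar K=E[K\,|\,W]$ we obtain
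\[
\|q\|/\sqrt{2\pi}\le A/\alpha+\bar K\alpha .
\]
Letting $\alpha^2$ tend to $A/(A+\bar K)$ yields
\begin{equation}\label{reverse}
\|q\|^2\le8\pi A(A+\bar K)\le K(D+\varepsilon).
\end{equation}

ii) \emph{The bracket directions.} We claim that
\begin{equation}\label{allq}
\sum_{|I|\le n}\|q^I\|^2\le K(D+\varepsilon)^\gamma .
\end{equation}
For $n=1$ this is \eqref{reverse}, so let $n\ge2$. By Lemma~\ref{lem:flow}(ii) and (iv), each $q^I$ is bounded by $K$ and is $\frac13$-H\"older with constant $K$. Thus $|q^i|\ge\frac12\|q^i\|_\infty$ on an interval of length at least $\|q^i\|_\infty^3/K$. It follows that
\begin{equation}\label{supq}
\|q^i\|_\infty^5\le K\|q\|^2 .
\end{equation}
We use the H\"older roughness of Brownian motion (Hairer and Pillai, 2013; Friz and Hairer, 2020, Chapter~6). There is a variable $K$ such that, for every unit vector $e$ and every subinterval of $[0,T]$ of length $\delta$, the oscillation of $e\cdot W$ on that interval is at least $\delta^{7/12}/K$. Apply this in the direction of $a_s=(q_s^{iI})_{i\le m}$, on an interval containing $s$. Lemma~\ref{lem:flow}(iv) then gives
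\[
|a_s|\le K\delta^{-7/12}\bigl(\|q^I\|_\infty+\delta^{2/3}\bigr),\qquad0<\delta\le T .
\]
Take $\delta=T(\|q^I\|_\infty/K)^{3/2}$, or let $\delta\downarrow0$ if $q^I=0$. We get $\|q^{iI}\|_\infty\le K\|q^I\|_\infty^{1/8}$. Iterating from \eqref{supq} and \eqref{reverse} proves \eqref{allq}. For shorter words the exponent may be lowered to $\gamma$, because $D+\varepsilon\le K$.

iii) \emph{Comparison with the feedback.} By $(H_n)$, the gradient in \eqref{taylor} equals
\[
\nabla_uH(X_t,u_t)+e_t,\qquad e_t=\sum_{|I|\le n}q^I_t\Lambda_I(X_t)^\top ,
\]
and $\|e\|^2\le K(D+\varepsilon)^\gamma$ by \eqref{allq}. Let $w_t=b(X_t)-u_t$. Strong concavity and the optimality of $b$ give $\nabla_uH(X_t,u_t)\cdot w_t\ge\lambda|w_t|^2$. For $s\in(0,1]$ the control $u+sw$ belongs to $\cU$, so
\[
\varepsilon\ge G(u+sw)-G(u)\ge s\Bigl(\frac\lambda2\|w\|^2-\frac1{2\lambda}\|e\|^2\Bigr)-Ks^2\|w\|^2 .
\]
We may assume $K\ge\lambda$. The choice $s=\lambda/(4K)$ shows that
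\[
\|w\|^2\le K(\|e\|^2+\varepsilon).
\]
Next, $|u_t-u^\circ_t|\le C|X_t-X^\circ_t|+|w_t|$. By Lemma~\ref{lem:flow}(iii),
\[
\sup_t|X_t-X_t^\circ|+\|u-u^\circ\|\le K\|w\| .
\]
Moreover $\nabla_uH(X^\circ_t,u^\circ_t)\cdot(u_t-u^\circ_t)\le0$. A second use of \eqref{taylor} therefore gives
\begin{align*}
G(u)-G(u^\circ)&\le\int_0^T\bigl(\nabla_uH(X,u)-\nabla_uH(X^\circ,u^\circ)+e\bigr)\cdot(u-u^\circ)\,dt\\
&\qquad+K\|u-u^\circ\|^2\\
&\le K\bigl(\|w\|^2+\|e\|^2\bigr)\le K\bigl((D+\varepsilon)^\gamma+\varepsilon\bigr).
\end{align*}
On each path, let $u$ run through a maximizing sequence in $\cU_0$. Since $K$ does not depend on $u$,
\[
0\le\vartheta-G(u^\circ)\le KD^\gamma .
\]
Taking expectations, the theorem follows from \eqref{stein} and H\"older's inequality.
\end{proof}

The constant is uniform over any family of integrands $\varphi$ with common bounds in (A). Within such a family, driving the variance to zero makes both the upper bounds and the values of the feedbacks converge to $Y^*$. When the value function is smooth, the martingales converge as well.

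\begin{corollary}
Assume (A) and $(H_n)$. Suppose that the value function $v(t,x)$ is a $C^{1,2}$ solution of the Bellman equation with bounded gradient. Then, with $\sigma=(\sigma_1,\dots,\sigma_m)$,
\[
E\Bigl|\int_0^T(\sigma^\top\nabla v-\varphi)(X^\circ_t)\cdot dW_t\Bigr|\le C(\sd\vartheta)^\gamma .
\]
\end{corollary}

\begin{proof}
Call the integral $\Delta$. It\^o's formula gives $G(u^\circ)=Y^*+\Delta-R$, where $R\ge0$ and $ER=Y^*-Y^\circ$. Hence
\[
E|\Delta|\le E|G(u^\circ)-Y^*|+ER\le2(E\vartheta-Y^\circ)+\sd\vartheta .
\]
Now apply Theorem~\ref{thm:main} and note that $\sd\vartheta\le C$.
\end{proof}

The principle persists if the controller may also stop, at Bermudan or American dates.

\begin{corollary}
Assume (A) and $(H_n)$. Let the controller also choose a stopping time with values in a nonempty compact set $\mathcal T\subset[0,T]$, at which she receives $g$. Put
\[
G_\tau(u)=z_\tau+g(X_\tau),\qquad\vartheta=\sup_{u\in\cU,\ \tau\in\mathcal T}G_\tau(u).
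\]
Then \eqref{ZV} holds.
\end{corollary}

\begin{proof}
Let $\vartheta$ be constant, so that $D=0$. Step i) above holds for all horizons $\tau\in\mathcal T$ at once, with $\varepsilon=\vartheta-G_\tau(u)$. On a given path, equicontinuity provides a date $\tau\in\mathcal T$ with $\sup_uG_\tau(u)=\vartheta$. Steps ii) and iii) on $[0,\tau]$ give $G_\tau(u^\circ)=\vartheta$. Their constants may now depend on $\tau$, which is harmless since $D=0$, and the case $\tau=0$ is trivial. So $\max_{t\in\mathcal T}G_t(u^\circ)$ equals the constant $\vartheta$.

We conclude as Schoenmakers, Huang and Zhang do. The first date in $\mathcal T$ at which this constant is reached is a stopping time. By optional sampling, it earns $\vartheta$ together with $u^\circ$. Weak duality gives the opposite inequality.
\end{proof}

\begin{examples}
Let $dX=u\,dt+dW$, $x_0=0$, $T=1$, $U=[-1,1]$ and $\varphi=0$.

(i) \emph{The exponent $\gamma=1$ is sharp.} Take $r=-u^2/2$ and $g(x)=\delta^2\sin(x/\delta)$. The bounds in (A) are uniform in $\delta\in(0,1]$. We have $\vartheta=\delta^2\kappa(W_1/\delta)$, where
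\[
\kappa(a)=\max_{y}\{\sin(a+y)-y^2/2\}.
\]
This function is periodic, bounded by one, and larger than $\sin a$ unless $\cos a=0$. So its mean $\mu$ over a period is positive. Thus $E\vartheta=(\mu+o(1))\delta^2$ as $\delta\downarrow0$, while $\sd\vartheta\le\delta^2$. By the formula of Bou\'e and Dupuis (1998), the value with unconstrained controls is $\log Ee^{g(W_1)}\le\delta^4/2$. Hence $E\vartheta-Y^*\ge\frac\mu2\sd\vartheta$ for small $\delta$.

(ii) \emph{Strong concavity cannot be replaced by concavity.} Take $r=0$ and $g(x)=\cos\pi x$. Then $\vartheta=1$. By Girsanov's theorem, $P(\frac12<X_1<1)$ is bounded below uniformly over admissible controls, so $Y^*<1$.
\end{examples}

\section{When the bracket condition fails}\label{sec:fail}

The obstruction to the bracket condition is a function of the state that the control can move and the noise cannot. It is also an obstruction to \eqref{ZV}.

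\begin{theorem}\label{thm:fail}
Let $\sigma,B,\beta$ be independent of time, smooth, and bounded together with each derivative, and let $\sigma(x_0)\ne0$. Suppose that a smooth function $\ell$, whose derivatives of each positive order are bounded, satisfies
\begin{equation}\label{integral}
\sigma^\top\nabla\ell\equiv0,\qquad\inf_x|B^\top\nabla\ell|>0 .
\end{equation}
Then there are $U,r,g$ satisfying (A) such that, for $\varphi=0$, we have $\vartheta=0$ a.s.\ and $Y^*<0$.
\end{theorem}

\begin{proof}
Normalize $\ell(x_0)=0$, and put
\[
\nu=B^\top\nabla\ell,\qquad h=\beta\cdot\nabla\ell+\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2\ell),\qquad b^a=(a-h)\nu/|\nu|^2\quad(a\in\R).
\]
Let $U$ be a closed ball containing all values of $b^a$ for $|a|\le1$. By It\^o's formula, $\ell_t=\ell(X_t)$ satisfies
\[
\dot\ell_t=h+\nu\cdot u_t=a+\nu\cdot(u_t-b^a)
\]
for every $a$. By continuity this holds simultaneously for all $u\in\cU$. In particular $|\ell_T|\le R$ for a constant $R$.

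Let $X^a$ be the path under the feedback $b^a$. The function $s(t)=E|X^0_t-EX^0_t|^2$ satisfies $\dot s\ge-Cs+E|\sigma(X^0_t)|^2$, so $X_T^0$ is not constant. Choose a smooth compactly supported $\rho$ with $|\rho|\le1$ and $\Var\rho(X_T^0)>0$. For $0<\delta\le T$ set
\[
r=-\tfrac12|\nu|^2|u-b^0|^2,\qquad g=\frac{\ell^2}{2T}-(\ell-\delta\rho)^2,
\]
with $g$ cut off smoothly where $|\ell|>R$. Completing the square gives, with $a=\ell_T/T$,
\begin{equation}\label{square}
G(u)=-\frac12\int_0^T|\nu(X_t)|^2\,|u_t-b^a(X_t)|^2dt-\bigl(\ell_T-\delta\rho(X_T)\bigr)^2\le0 .
\end{equation}
On almost every path, $a\mapsto aT-\delta\rho(X^a_T)$ is continuous, nonpositive at $-1$ and nonnegative at $1$. The feedback belonging to one of its zeros gives $G=0$. Hence $\vartheta=0$ a.s.

Suppose that $Y^*=0$, and take admissible controls with $EG(u)\to0$. Both terms in \eqref{square} tend to zero in mean. Thus $\|a\|_{L^2(P)}\le\delta/T+o(1)$, and $u-b^0(X)$ has norm at most $C\delta+o(1)$ in $L^2(dt\otimes P)$. Here and below $C$ does not depend on $\delta$. Gronwall's inequality gives $\|X_T-X^0_T\|_{L^2(P)}\le C\delta+o(1)$, and therefore
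\[
\|\ell_T/\delta-\rho(X_T^0)\|_{L^2(P)}\le C\delta+o(1).
\]
Also $\dot\ell-a\to0$ in $L^2(dt\otimes P)$, so $\ell_T-(T/t)\ell_t\to0$ in $L^2(P)$ for each $t>0$. It follows that $\rho(X^0_T)$ lies within $C\delta$ of $L^2(\mathcal F_t)$ for every $t>0$. Letting $t\downarrow0$ gives $\sd\rho(X_T^0)\le C\delta$, which is false for small $\delta$.
\end{proof}

\begin{corollary}
Let $B$ and $\sigma\ne0$ be constant matrices. Then \eqref{ZV} holds for all initial states and all remaining data satisfying (A) if and only if the range of $B$ is contained in the range of $\sigma$.
\end{corollary}

\begin{proof}
The inclusion gives $(H_1)$. If it fails, a linear function satisfies \eqref{integral}.
\end{proof}

\begin{remark}
(i) For smooth time-independent fields the bracket condition is necessary in a local sense. Suppose that the Lie algebra of the $\sigma_i$ has constant positive rank near $x_0$, and that a column of $B(x_0)$ lies outside it. Then $\sigma(x_0)\neq0$. The Frobenius theorem gives a local $\ell$ with $\sigma^\top\nabla\ell=0$ and $B^\top\nabla\ell(x_0)\ne0$. On a small ball, interpolate by a cut-off from $\ell$ to its linearization and from $B$ to $B(x_0)$. Cut $\sigma$ off inside the region where $\ell$ is unchanged. The new fields agree with the old ones near $x_0$ and satisfy \eqref{integral}.

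(ii) Brackets with the drift do not help. The system $dX^1=(\tanh X^2+u)\,dt$, $dX^2=dW$ satisfies H\"ormander's parabolic condition for constant $u$, and Theorem~\ref{thm:fail} applies with $\ell(x)=x_1$.
\end{remark}

In Theorem~\ref{thm:fail}, a whole interval of speeds $a$ is tied at the initial state. Such states are exceptional. We write $\vartheta(x)$ and $Y^*(x)$ for the estimator and the value when $X_0=x$.

\begin{theorem}\label{thm:ae}
Assume only (A), and fix $\varphi$. For Lebesgue almost every $x$, $\Var\vartheta(x)=0$ implies $\vartheta(x)=Y^*(x)$ a.s.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:flow}(i), $\vartheta(\cdot)$ and $\bar\vartheta=E\vartheta(\cdot)$ are locally Lipschitz. By continuity they agree, almost surely, on the whole set $\mathcal Z=\{x:\Var\vartheta(x)=0\}$. Their gradients then agree almost everywhere on $\mathcal Z$. By Fubini's theorem, for almost every $x\in\mathcal Z$ the gradient $\nabla\vartheta(x)$ exists a.s.\ and equals the deterministic vector $\nabla\bar\vartheta(x)$. Fix such an $x$.

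We use the ordinary differential equations \eqref{ode} of the Appendix. The first $d$ components of $\tilde f$ are affine in $u$, the last is concave in $u$, and none depends on the last coordinate. So $G$ is weakly upper semicontinuous on the weakly compact set $\cU$, and each path has a maximizer $u$. By \eqref{taylor} and concavity, for almost every $t$,
\[
u_t=\operatorname*{arg\,max}_{a\in U}\bigl\{r(X_t,a)+p_t\cdot B(X_t)a\bigr\}.
\]
This is a locally Lipschitz function of $(X_t,p_t)$. Inserting it in \eqref{ode} gives a closed system for $(y,\pi)$ with adapted, locally Lipschitz coefficients. As a function of the initial state, $G(u)$ touches $\vartheta$ from below at $x$. Hence the initial values
\[
y_0=(x,0),\qquad\pi_0=(\nabla\bar\vartheta(x),1)
\]
are deterministic. By uniqueness the solution is adapted. So an admissible control attains $\vartheta(x)$ on almost every path, and $Y^*(x)=E\vartheta(x)$.
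\end{proof}

\subsection*{Concluding remark}

In a finite model with a common nondegenerate market and arbitrary martingales, the zero variance principle is peculiar to stopping. For diffusions satisfying (A) it holds for a different reason. Under the bracket condition the noise can imitate every move of the controller, so a profitable use of foresight shows up as variance. Our constants are not explicit and may grow quickly with the horizon and the dimension. We do not claim that $\gamma$ is sharp for $n\ge2$, and controlled volatility is not covered.

\section{Appendix}

We prove Lemma~\ref{lem:flow}. As in Davis and Burstein (1992), a stochastic flow turns \eqref{S} into an ordinary differential equation. To obtain moments uniformly in the control we restart the flow, in the spirit of the greedy partitions of Cass, Litterer and Lyons (2013). For flows and the It\^o--Wentzell formula we refer to Kunita (1990).

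\medskip
\emph{Restarting the flow.} Adjoin $\alpha$ to $S$ as a constant coordinate. Then \eqref{S}, driven by $W^\alpha$, is an equation in dimension $d'=d+2$ driven by $(W,W')$. Let $\psi_{s,t}$ be the flow of diffeomorphisms of this equation with the drift removed. The Burkholder and Gronwall inequalities give, for each multi-index $\mathbf a$, each $p\ge2$, and uniformly in $s$ and $y$,
\begin{equation}\label{mom}
E\sup_{s\le t\le(s+\delta)\wedge T}\bigl|\partial^{\mathbf a}(\psi_{s,t}(y)-y)\bigr|^p\le C_{\mathbf a,p}\,\delta^{p/2}.
\end{equation}
The moments of $\sup_t|(\nabla\psi_{s,t}(y))^{-1}|$ are uniformly bounded as well.

Let $\mathcal B_j$ be the closed ball of radius $3+2T\|f\|_\infty+j$ about $(x_0,0,0)$. Put $\tau_0=0$ and
\[
\tau_{j+1}=T\wedge\inf\bigl\{t>\tau_j:\ \|\psi_{\tau_j,t}-\mathrm{id}\|_{C^3(\mathcal B_j)}\ge\tfrac12\bigr\},
\]
with derivatives measured in operator norm. Let $N=\min\{j:\tau_j=T\}$. Cover $\mathcal B_j$ by $C(1+j)^{d'}$ unit balls. The Sobolev inequality with $p=2d'+2$, estimate \eqref{mom}, and the strong Markov property give
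\[
P\bigl(\tau_{j+1}<T,\ \tau_{j+1}-\tau_j\le\delta\ \big|\ \text{past up to }\tau_j\bigr)\le C(1+j)^{d'}\delta^{d'+1}.
\]
If $N>2l$, then at least $l$ of the first $2l$ intervals have length at most $T/l$. Hence $P(N>2l)\le4^l(C/l)^l$. For every constant $C$, the variable $C^N$ therefore has all moments.

\medskip
\emph{Proof of (i)--(iii).} On $[\tau_j,\tau_{j+1}]$ define $S_t=\psi_{\tau_j,t}(\zeta_t)$, where
\[
\dot\zeta_t=\bigl(\nabla\psi_{\tau_j,t}(\zeta_t)\bigr)^{-1}f\bigl(\psi_{\tau_j,t}(\zeta_t),u_t\bigr),\qquad\zeta_{\tau_j}=S_{\tau_j}.
\]
In $\mathcal B_j$ we have $|\dot\zeta|\le2\|f\|_\infty$ and $|S-\zeta|\le\frac12$. By induction $\zeta$ stays in $\mathcal B_j$. Thus $S$ is defined for all controls,\[
|S_t-S_0|\le C(1+N),
\]
and the paths are equicontinuous. For progressively measurable controls, the It\^o--Wentzell formula identifies $S$ with the It\^o solution.

On each interval, the vector field has its first two derivatives in $(\zeta,u)$ bounded by a deterministic constant. So has the map $\psi_{\tau_j,t}$, and the inverse of its Jacobian has norm at most $2$. Let $a_j$ and $a'_j$ be the suprema over this interval of the first and second derivatives of $s\mapsto S_t^{u+sw}$. With $a_{-1}=a'_{-1}=0$, Gronwall's inequality gives
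\[
a_j\le C(a_{j-1}+\|w\|),\qquad a'_j\le C(a'_{j-1}+a_{j-1}^2+\|w\|^2).
\]
So these derivatives are at most $C^N\|w\|$ and $C^N\|w\|^2$, with a larger $C$. The same argument bounds the first two derivatives in $(x,\alpha)$ by $C^N$. The matrices $J_t$ and $J_t^{-1}$ are products of at most $2N$ uniformly bounded factors. By variation of constants, the derivative of $G$ in direction $w$ is $\int_0^T P_t\nabla_uf\,w_t\,dt$. The last entry of $P_t$ is one because no coefficient depends on $z$. This proves (i) and (ii).

In (iii), the difference of the two solutions satisfies
\[
\bigl|\tfrac{d}{dt}(\zeta-\tilde\zeta)\bigr|\le C|\zeta-\tilde\zeta|+C|w|
\]
on each interval. It grows by a factor of at most $\frac32$ at a restart, and so it is bounded by $C^N\|w\|$. None of these bounds depends on the terminal date.

\medskip
\emph{Proof of (iv).} Now take $\alpha=0$, drop that coordinate, and write $\psi_t=\psi_{0,t}$ and $s_0=(x_0,0)$. Put $y_t=\psi_t^{-1}(S_t)$ and $\pi_t=P_t\nabla\psi_t(y_t)$. By the flow property,
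\begin{equation}\label{ode}
\begin{gathered}
\dot y_t=\tilde f_t(y_t,u_t),\qquad\dot\pi_t=-\pi_t\nabla_y\tilde f_t(y_t,u_t),\\
\tilde f_t(y,u)=(\nabla\psi_t(y))^{-1}f(\psi_t(y),u).
\end{gathered}
\end{equation}
Apply the Sobolev inequality on unit cubes and sum high moments with polynomial weights. This shows that $\psi_t(y)-y$, each fixed derivative of it, and $(\nabla\psi_t(y))^{-1}$ are bounded by $K(1+|y-s_0|)^{1/2}$, uniformly in $t$. Since $|S_t-s_0|\le K$, we get $|y_t-s_0|\le K$ and $|\pi_t|\le K$. By \eqref{ode}, $y$ and $\pi$ are then Lipschitz in $t$ with constant $K$.

Let $\Phi^I_t(y)=(\nabla\psi_t(y))^{-1}V_I(\psi_t(y))$, so that $q^I_t=\pi_t\Phi^I_t(y_t)$. It\^o's formula gives
\[
d\Phi^I_t(y)=\sum_i\Phi^{iI}_t(y)\,dW^i_t+(\nabla\psi_t(y))^{-1}\tilde V_I(\psi_t(y))\,dt
\]
for a smooth field $\tilde V_I$ that is bounded together with each derivative. We read this equation in the Hilbert space $\mathcal H$ of fields whose derivatives up to order $d+3$ are square integrable against $(1+|y-s_0|)^{-d-2}dy$. The weight is integrable on $\R^{d+1}$, so the suprema in $t$ of the $\mathcal H$-norms of all coefficients have moments of every order. In each $L^p(P;\mathcal H)$, the increments of $\Phi^{iI}$ are of order $|t-s|^{1/2}$, and the iterated integrals
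\[
\int_s^t(\Phi^{iI}_v-\Phi^{iI}_s)\,dW^i_v
\]
are of order $|t-s|$. Kolmogorov's criterion for iterated integrals (Friz and Hairer, 2020, Theorem~3.1) turns such moment bounds into pathwise bounds $K|t-s|^{1/3}$ and $K|t-s|^{2/3}$. Therefore
\[
\Bigl\|\Phi^I_t-\Phi^I_s-\sum_i\Phi_s^{iI}(W^i_t-W^i_s)\Bigr\|_{\mathcal H}\le K|t-s|^{2/3},\qquad s,t\in[0,T].
\]
The norm of $\mathcal H$ bounds a field and its gradient at $y$, up to a polynomial in $|y-s_0|$. Finally,
\[
q^I_t-q^I_s=\pi_s(\Phi^I_t-\Phi^I_s)(y_s)+O(K|t-s|),
\]
and (iv) follows. \qed

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Belomestny, D. (2013). Solving optimal stopping problems via empirical dual optimization. \emph{Ann. Appl. Probab.} 23, 1988--2019.
\item Belomestny, D., Schoenmakers, J. (2021). From optimal martingales to randomized dual optimal stopping. arXiv:2102.01533.
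\item Bou\'e, M., Dupuis, P. (1998). A variational representation for certain functionals of Brownian motion. \emph{Ann. Probab.} 26, 1641--1659.
\item Brown, D., Smith, J., Sun, P. (2010). Information relaxations and duality in stochastic dynamic programs. \emph{Oper. Res.} 58, 785--801.
\item Cass, T., Litterer, C., Lyons, T. (2013). Integrability and tail estimates for Gaussian rough differential equations. \emph{Ann. Probab.} 41, 3026--3050.
\item Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. \emph{Ann. Probab.} 47, 2140--2171.
\item Davis, M., Burstein, G. (1992). A deterministic approach to stochastic optimal control with application to anticipative control. \emph{Stochastics Stochastics Rep.} 40, 203--256.
\item Diehl, J., Friz, P., Gassiat, P. (2017). Stochastic control with rough paths. \emph{Appl. Math. Optim.} 75, 285--315.
\item Friz, P., Hairer, M. (2020). \emph{A Course on Rough Paths}, 2nd ed. Springer.
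\item Hairer, M., Pillai, N. (2013). Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths. \emph{Ann. Probab.} 41, 2544--2598.
\item Haugh, M., Kogan, L. (2004). Pricing American options: a duality approach. \emph{Oper. Res.} 52, 258--270.
\item Haugh, M., Wang, C. (2014). Information relaxations and dynamic zero-sum games. arXiv:1405.4347.
\item Kunita, H. (1990). \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press.
\item Laeven, R., Schoenmakers, J., Schweizer, N., Stadje, M. (2020). Robust multiple stopping: a pathwise duality approach. Preprint.
\item Norris, J. (1986). Simplified Malliavin calculus. \emph{S\'eminaire de Probabilit\'es XX}, 101--130. Springer.
\item N\"usken, N., Richter, L. (2021). Solving high-dimensional Hamilton--Jacobi--Bellman PDEs using neural networks: perspectives from the theory of controlled diffusions and measures on path space. \emph{Partial Differ. Equ. Appl.} 2, 48.
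\item Rogers, L. C. G. (2002). Monte Carlo valuation of American options. \emph{Math. Finance} 12, 271--286.
\item Rogers, L. C. G. (2007). Pathwise stochastic optimal control. \emph{SIAM J. Control Optim.} 46, 1116--1132.
\item Schoenmakers, J. (2012). A pure martingale dual for multiple stopping. \emph{Finance Stoch.} 16, 319--334.
\item Schoenmakers, J., Huang, J., Zhang, J. (2011). Optimal dual martingales, their analysis and application to new algorithms for Bermudan products. arXiv:1111.6038.
\item Stein, E. M. (1970). \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press.
\item Ye, J., Wong, H. Y. (2025). DeepMartingale: duality of the optimal stopping problem with expressivity and high-dimensional hedging. arXiv:2510.13868.
\item Ye, J., Wong, H. Y. (2026). Duality and DeepMartingale for high-dimensional optimal switching: computable upper bounds and approximation-expressivity guarantees. arXiv:2604.08080.
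\end{list}
\endgroup

\end{document}
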